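# A Scaling Proof for Bisimulation Metrics on Finite Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Ferns, Panangaden and Precup showed that a Kantorovich operator on the semimetrics of a finite Markov decision process (MDP) has a least fixed point, and that this fixed point vanishes exactly on bisimilar states. We give a short proof based on one inequality: if $\theta p\le q$ with $0\le\theta\le1$, then $\theta F(p)\le F(q)$. Taking $\theta=1$ makes the iterates of the operator $F$ converge, taking $\theta$ near $1$ makes their limit a fixed point, and taking $\theta$ near $0$ identifies its zeros. No fixed-point theorem, coupling or duality is used. We also derive the accompanying bounds on optimal values, with their original constants.

## 1 Introduction

Bisimulation (Larsen & Skou, 1991; Givan et al., 2003) tells us which states of an MDP can be merged without loss. A bisimulation metric also tells us what is lost by merging states that are only similar. Building on Desharnais et al. (1999) and van Breugel and Worrell (2001), Ferns, Panangaden and Precup (2004) constructed such a metric as the least fixed point of an operator $F$. Their main result, numbered 4.5 there, is that this fixed point exists and that its zeros are exactly the bisimilar pairs. Their theorems 5.1 and 5.2 then use it to bound differences of optimal values.

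The original proof applies a fixed-point theorem for $\omega$-complete partial orders. This requires continuity of the Kantorovich metric in its underlying distance, which is proved from a linear program and its dual. Three further lemmas handle distance zero. The shortest earlier proof we know is the finite case of Ferns et al. (2005, theorem 4.1). It applies the Knaster–Tarski theorem to the complete lattice of semimetrics, and uses a lemma that describes the zeros of the Kantorovich metric over an arbitrary semimetric. Convergence of the iterates of $F$ is then a separate proposition, proved by duality and Banach's theorem. Later treatments rely on Banach's theorem (Ferns et al., 2011; Kemertas & Jepson, 2022) or relate the metric to the optimal value function of a coupled MDP (Ferns & Precup, 2014).

In this paper we obtain existence, convergence and the description of the zeros from a single observation: a feasible solution of the Kantorovich program can be scaled down. This replaces the fixed-point theorem and the continuity or contraction estimate. It also reduces the study of zeros to distances with values in $\{0,1\}$, where the question is just the definition of bisimulation.

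Several ingredients are borrowed. Iterating from zero and comparing with a $\{0,1\}$-valued distance come from Ferns et al. (2004), and our step with small $\theta$ recasts their use of a scaled indicator function. The scaling inequality says that $F$ is order-preserving and subhomogeneous. Such maps are standard in nonlinear Perron–Frobenius theory, where scaling is used to study the parts of a cone and continuity at its boundary (Akian et al., 2006; Lemmens & Nussbaum, 2012). Our contribution is the observation that this one property carries the proof, which we have not seen in the literature on bisimulation metrics. For the value bounds we keep the original inductions and shorten them by passing through action values, as is usual in work on state abstraction (Abel et al., 2016).

Section 2 fixes notation, and section 3 proves the two facts we need about the Kantorovich metric. Section 4 proves the main theorem and section 5 the value bounds. Section 6 works through an example, and section 7 concludes.

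## 2 Background

Fix an MDP with finite state set $S$, finite action set $A$, rewards $r_s^a\in[0,1]$, transition distributions $P_s^a$ on $S$, and discount factor $\gamma\in(0,1)$. For a distribution $\mu$ and a function $u$ on $S$, write $\mu u=\sum_s\mu(s)u(s)$. Value iteration is given by

$$V_0=0,\qquad Q_n^a(s)=r_s^a+\gamma P_s^aV_{n-1},\qquad V_n(s)=\max_{a\in A}Q_n^a(s).$$

In every finite discounted MDP, $V_n$ converges to the optimal value function $V^*$ (Puterman, 1994, sec. 6.3). This is the only result we quote, and it is needed only for the statements about $V^*$.

**Definition 2.1.** Let $R$ be an equivalence relation on $S$. States $s,t$ *match on $R$* if

$$r_s^a=r_t^a\quad\text{and}\quad P_s^a(C)=P_t^a(C)\qquad\text{for all }a\in A,\ C\in S/R.$$

We call $R$ a *bisimulation* if $R$-related states match on $R$. The largest bisimulation is denoted by $\sim$.

Ferns et al. (2004) also ask that matching states be related. Our proof produces a relation that has this extra property and contains every bisimulation, so $\sim$ exists and is the same under both conventions.

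Let $\mathcal M$ be the set of *semimetrics* bounded by $1$: the maps $d:S\times S\to[0,1]$ that are symmetric, vanish on the diagonal and satisfy the triangle inequality. We order $\mathcal M$ pointwise. Each $d\in\mathcal M$ gives an equivalence relation $R_d=\{(s,t):d(s,t)=0\}$. Each equivalence relation $R$ gives a semimetric $I_R\in\mathcal M$, equal to $0$ on $R$ and to $1$ elsewhere.

**Definition 2.2.** A semimetric $d\in\mathcal M$ is a *bisimulation metric* if $R_d$ equals $\sim$.

## 3 Probability Metrics

Given $d\in\mathcal M$, call $u:S\to[0,1]$ *feasible for $d$* if $u(s)-u(t)\le d(s,t)$ for all $s,t$. As in Ferns et al. (2004), the Kantorovich metric is

$$T_K(d)(\mu,\nu)=\max\{\mu u-\nu u: u\text{ feasible for }d\}.$$

If $u$ is feasible then so is $1-u$. Hence $T_K(d)(\mu,\nu)$ is also the maximum of $|\mu u-\nu u|$ over feasible $u$, which shows that $T_K(d)$ is a semimetric bounded by $1$.

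**Lemma 3.1.** *If $p,q\in\mathcal M$, $\theta\in[0,1]$ and $\theta p\le q$, then $\theta T_K(p)\le T_K(q)$.*

*Proof.* If $u$ is feasible for $p$, then $\theta u$ is feasible for $q$. □

**Lemma 3.2.** *For an equivalence relation $R$, we have $T_K(I_R)(\mu,\nu)=0$ iff $\mu(C)=\nu(C)$ for all $C\in S/R$.*

*Proof.* The functions feasible for $I_R$ are constant on classes, and they include the indicator of every class. □

## 4 Bisimulation Metrics

Fix $c_R,c_T\ge0$ with $c_R+c_T\le1$, and define

$$F(d)(s,t)=\max_{a\in A}\Big(c_R|r_s^a-r_t^a|+c_T\,T_K(d)(P_s^a,P_t^a)\Big).$$

Sums and maxima of semimetrics are semimetrics, so $F$ maps $\mathcal M$ into $\mathcal M$. Put $d_0=0$ and $d_{n+1}=F(d_n)$.

The reward term is nonnegative and does not depend on $d$, so lemma 3.1 gives

$$\theta p\le q\ \Longrightarrow\ \theta F(p)\le F(q)\qquad(p,q\in\mathcal M,\ 0\le\theta\le1).\tag{1}$$

When $c_R,c_T>0$, lemma 3.2 gives

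$$F(I_R)(s,t)=0\iff s\text{ and }t\text{ match on }R.\tag{2}$$

These are the only properties of $F$ used in the main theorem.

### 4.1 Fixed-Point Metrics

**Theorem 4.1.** *The iterates $d_n$ increase to the least fixed point $d_{fix}$ of $F$. If $c_R,c_T>0$, then $d_{fix}$ is a bisimulation metric.*

Ferns et al. (2004) assume positive weights in the discussion before their theorem 4.5. Section 6 shows that the second assertion needs this assumption.

*Proof.* We use (1) three times.

*With $\theta=1$.* Here (1) says that $F$ is monotone. Since $d_0=0$, the $d_n$ increase to some $d\in\mathcal M$. By induction they stay below every $p\in\mathcal M$ with $F(p)\le p$, so

$$F(p)\le p\ \Longrightarrow\ d\le p.\tag{3}$$

Also $d_{n+1}=F(d_n)\le F(d)$ for all $n$, so $d\le F(d)$.

*With $\theta$ near $1$.* Let $0<\theta<1$. There are finitely many pairs of states, so $\theta d\le d_n$ for some $n$. Then $\theta F(d)\le d_{n+1}\le d$. Letting $\theta\to1$ gives $F(d)\le d$. Thus $d$ is a fixed point, and by (3) it is the least one.

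*With $\theta$ near $0$.* Suppose $c_R,c_T>0$, and let $R=R_d$. For small enough $\theta>0$ we have $\theta I_R\le d\le I_R$. Since $F(d)=d$, it follows that

$$\theta F(I_R)\le d\le F(I_R).\tag{4}$$

By (2), states are therefore $R$-related exactly when they match on $R$, and so $R$ is a bisimulation. If $R'$ is any bisimulation, then $F(I_{R'})$ vanishes on $R'$ by (2), which means that $F(I_{R'})\le I_{R'}$. Now (3) gives $d\le I_{R'}$, that is, $R'\subseteq R$. Hence $R$ is $\sim$. □

The known error estimate $d_{fix}-d_n\le c_T^n$ plays no part in our arguments. For completeness, the appendix proves it without duality.

### 4.2 Metrics based on Total Variation

Ferns et al. (2004) also study the cheaper metric $d_\sim=F(I_\sim)$, which compares transition distributions by total variation on $S/{\sim}$. Inequality (4) already contains its two main properties.

**Corollary 4.2.** *If $c_R,c_T>0$, then $d_\sim$ is a bisimulation metric and $d_{fix}\le d_\sim$.*

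The bounds on $V^*$ below therefore hold for $d_\sim$ as well.

## 5 Value Function Bounds

**Theorem 5.1.** *If $\gamma\le c_T$, then for all $s,t\in S$ and $n\ge0$,*

$$c_R|V_n(s)-V_n(t)|\le d_n(s,t),\qquad c_R|V^*(s)-V^*(t)|\le d_{fix}(s,t).$$

*Proof.* The first bound is trivial for $n=0$. If it holds for $n-1$, then $u=c_R(V_{n-1}-\min V_{n-1})$ is feasible for $d_{n-1}$; its values lie in $[0,1]$ because $d_{n-1}\le1$. Since $\gamma\le c_T$, every action $a$ satisfies

$$c_R|Q_n^a(s)-Q_n^a(t)|\le c_R|r_s^a-r_t^a|+\gamma|P_s^au-P_t^au|\le d_n(s,t).\tag{5}$$

The inequality $|\max_ax_a-\max_ay_a|\le\max_a|x_a-y_a|$ now gives the first bound for $n$. The second follows by letting $n\to\infty$. □

Next take any partition of $S$, and let $\rho(s)$ be the block containing $s$. The *aggregate MDP* has the blocks as states, the same actions and discount factor, and parameters

$$r_C^a=\frac1{|C|}\sum_{t\in C}r_t^a,\qquad P_C^a(D)=\frac1{|C|}\sum_{t\in C}P_t^a(D).$$

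Write $W_n(s)$ and $W^*(s)$ for its $n$th value iterate and its optimal value at the block $\rho(s)$. Put

$$g(s,d)=\frac1{|\rho(s)|}\sum_{t\in\rho(s)}d(s,t),\qquad G(d)=\max_{s\in S}g(s,d).$$

**Theorem 5.2.** *If $\gamma\le c_T$, then for all $s\in S$ and $n\ge0$,*

$$c_R|W_n(s)-V_n(s)|\le g(s,d_n)+\sum_{k=1}^{n-1}\gamma^{n-k}G(d_k),$$

$$c_R|W^*(s)-V^*(s)|\le g(s,d_{fix})+\frac{\gamma}{1-\gamma}G(d_{fix}).$$

*Proof.* Let $e_n=c_R|W_n-V_n|$, so that $e_0=0$. For $n\ge1$, the definition of the aggregate gives

$$W_n(s)=\max_{a\in A}\frac1{|\rho(s)|}\sum_{t\in\rho(s)}\Big(Q_n^a(t)+\gamma P_t^a(W_{n-1}-V_{n-1})\Big).$$

Comparing this with $V_n(s)=\max_aQ_n^a(s)$ and using (5), we get

$$e_n(s)\le g(s,d_n)+\gamma\max e_{n-1}.$$

Unrolling the recursion yields the first bound. For the second, use $d_k\le d_{fix}$, sum the geometric series and let $n\to\infty$. □

## 6 Illustration

Consider an MDP with one action and three states. State $x$ is absorbing with reward $0$, state $z$ is absorbing with reward $1$, and state $y$ has reward $0$ and moves to $z$. No two states are bisimilar. The Kantorovich distance between point masses is the distance between the points, so for $c_T<1$,

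$$d_{fix}(x,z)=\frac{c_R}{1-c_T},\qquad d_{fix}(x,y)=\frac{c_Rc_T}{1-c_T},\qquad d_{fix}(y,z)=c_R.$$

If either weight is zero, then $d_{fix}(x,y)=0$. Both weights must therefore be positive for the second assertion of theorem 4.1 to hold.

With positive weights, $d_n(x,z)=(1-c_T^n)\,d_{fix}(x,z)$. No iterate reaches $d_{fix}$, although the iterates eventually dominate $\theta d_{fix}$ for each $\theta<1$. Finally, the optimal values of $x$, $y$ and $z$ are $0$, $\gamma/(1-\gamma)$ and $1/(1-\gamma)$. When $c_T=\gamma$, the bound on $V^*$ in theorem 5.1 is thus an equality for every pair.

## 7 Conclusion

We have derived the existence of the fixed-point metric, the convergence of its iterates and the description of its zeros from one scaling inequality. The proof of theorem 4.1 applies unchanged to any map $\mathcal M\to\mathcal M$ that satisfies (1) and (2). Finiteness of $S$ enters that proof twice, once in each nontrivial choice of $\theta$. The argument therefore does not replace the more technical proofs for infinite state spaces (Ferns et al., 2005; 2011).

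## Appendix: Rate of Convergence

We show that every fixed point $p$ of $F$ satisfies $d_n\le p\le d_n+c_T^n$. In particular, the fixed point is unique when $c_T<1$.

The lower bound follows from (3). The upper bound holds for $n=0$. Suppose that $p\le d_n+\delta$ with $\delta\ge0$, and let $u$ be feasible for $p$. Following McShane (1934), define

$$v(s)=\min_{t\in S}\big(u(t)+d_n(s,t)\big).$$

Then $0\le v\le u$, and the triangle inequality shows that $v$ is feasible for $d_n$. Moreover, $u(s)\le u(t)+d_n(s,t)+\delta$ for all $s,t$, so $u\le v+\delta$. Hence

$$\mu u-\nu u\le\mu v-\nu v+\delta\le T_K(d_n)(\mu,\nu)+\delta$$

for all distributions $\mu,\nu$. Maximizing over $u$ gives $p=F(p)\le d_{n+1}+c_T\delta$, which completes the induction. □
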